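# An Upper Bound of 7/6 for the Gap of the Skiving Stock Problem in the Divisible Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between the one-dimensional skiving stock problem and its continuous relaxation in the divisible case, where every item length divides the target length $L$. Martinovic and Scheithauer proved that this gap is less than $2$, and the bound was later lowered to $3/2$ and then to $4/3$. We prove that it is less than $7/6$. We also bound the gap of a divisible instance by $1+100\,l_1/L$, where $l_1$ is the largest item length. If the supply contains no exact pattern, we bound it by $1+100/z^*$, where $z^*\ge1$ is the integer optimum. The question whether $22/21$ is the true supremum remains open.

**Key words:** Skiving Stock Problem, Modified Integer Round-Down Property, Gap, Divisible Case, Unit Fractions

## 1 Introduction and Preliminaries

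An instance $E=(m,l,L,b)$ of the skiving stock problem [Zak03] consists of positive integer lengths $L>l_1>\dots>l_m$ and availabilities $b_1,\dots,b_m$. A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\ge L$, and it is *exact* if $l^\top a=L$. Let $z^*(E)$ be the largest number of patterns that can be built from the supply, and let $z_c^*(E)$ be the optimal value when patterns may be used fractionally. The *gap* is $\Delta(E)=z_c^*(E)-z^*(E)$. The instance belongs to the *divisible case* if $l_i\mid L$ for all $i$.

For this case, Martinovic and Scheithauer showed that $z^*_c(E)=l^\top b/L$ [MS16, Lemma 4] and that $\Delta(E)<2$ [MS16, Theorem 9], which is the modified integer round-down property. They also constructed gaps arbitrarily close to $22/21$ [MS16, Corollary 18]. The upper bound was improved to $3/2$ in [MS17]. Bounds for subclasses, together with evidence that $22/21$ is the true supremum, were given in [MS18]. The best bound for the whole divisible case that we know of is Martinovic's $4/3$ [Mar22].

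Our main result, Theorem 11, is that **$\Delta(E)<7/6$ for every instance of the divisible case**. Theorem 12 shows that the excess over $1$ tends to zero for small items, and also for large instances without exact patterns.

A greedy algorithm may waste almost one short item in each bin. We reduce this waste by placing a few items of similar length in neighbouring bins beforehand and exchanging them at the end. Several ingredients are known. Merging items whose lengths add up to a unit fraction is the standard approach to [IMO14], and reductions of this kind appear in [Mar22] and [Kor26]. The greedy placement follows the decreasing-order heuristics used in [MS16, MS17]. Treating the difference of two items as a new short item goes back to Karmarkar and Karp [KK82].

Section 2 reduces the problem to irreducible supplies, and Section 3 develops the exchange method. Sections 4 and 5 contain the two theorems.

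We scale $L$ to $1$ and regard the supply as a multiset $X$ of unit fractions, with $r_k$ items of length $1/k$. For $Y\subseteq X$, let $s(Y)$ be its total length. Let $Y_{\le k}$ and $Y_{>k}$ consist of its items with *denominator* at most $k$ and greater than $k$, respectively. We call $Y$ a *cover* if $s(Y)\ge1$. Then $z^*_c(E)=s(X)$, and $z^*(E)$ is the maximum number of disjoint covers. Taking $n=z^*(E)+1$, we see that $\Delta(E)<1+c$ follows from the implication

$$s(X)\ge n+c\quad\Longrightarrow\quad X\text{ contains }n\text{ disjoint covers.}\tag{1}$$

All decimal bounds below are rounded in the safe direction.

## 2 Irreducible supplies

We call $X$ *irreducible* if it contains no item of length $1$ and no collection of two or more items whose total length is a unit fraction (including $1$).

**Lemma 1.** *Fix $c>0$. If (1) fails for some multiset of unit fractions, then it fails for an irreducible one with $n\ge2$.*

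*Proof.* Take a counterexample with the fewest items. Clearly $n\ge2$. An item of length $1$ could be removed while lowering $n$ by one. Items adding up to a unit fraction could be merged into one item, since covers of the new supply give covers of the old one. Either step would produce a smaller counterexample. ∎

Put $G=\{2,3,4,5,6,10,12,15,20\}$, and let $g$ be the total length of the items with denominator in $G$.

**Lemma 2.** *Let $X$ be irreducible.*

*i) Each $r_k$ is smaller than the least prime factor of $k$.*

*ii) We have $g\le133/60$. Moreover, $g\le113/60$ if $r_5\le2$, and $g\le107/60$ if $r_5\le1$ or $r_2r_3=0$.*

*iii) The items with denominators in $\{7,14,21\}$, $\{8,24\}$, $\{9,18\}$ and $\{11,22\}$ have total length at most $6/7$, $1/8$, $2/9$ and $10/11$, respectively. The first of these totals equals $r_7/7$ if $r_7\ge3$, and is at most $5/14$ otherwise.*

*iv) For $k\le24$ we have $s(X_{\le k})\le M(k)$, where $M$ is given by*

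| $k$ | 2 | 3 | 4 | 5, 6 | 7 | 8 | 9, 10 |
|---|---|---|---|---|---|---|---|
| $M(k)$ | $1/2$ | $7/6$ | $17/12$ | $133/60$ | 3.0739 | 3.1989 | 3.4211 |

| $k$ | 11, 12 | 13–15 | 16 | 17, 18 | 19–22 | 23, 24 |
|---|---|---|---|---|---|---|
| $M(k)$ | 4.3302 | 5.2533 | 5.3158 | 6.2570 | 7.2044 | 8.1609 |

*v) For every $k$ we have $s(X_{\le k})\le k/3+1$.*

*Proof.* If a prime $p$ divides $k$, then $p/k$ is a unit fraction. This gives i). The following sums are also unit fractions, so none of these collections occurs in $X$:

$$\tfrac13+\tfrac16,\quad \tfrac14+\tfrac1{12},\quad \tfrac18+\tfrac1{24},\quad \tfrac19+\tfrac1{18},\quad \tfrac15+\tfrac1{20},\quad \tfrac25+\tfrac1{10},$$
$$\tfrac15+\tfrac2{15},\quad \tfrac37+\tfrac1{14},\quad \tfrac27+\tfrac1{21},\quad \tfrac5{11}+\tfrac1{22},\quad \tfrac13+\tfrac35+\tfrac1{15}.$$

This gives iii). The denominators $2,4,12$ contribute at most $3/4$. The denominators $3,6$ contribute at most $2/3$, and at most $1/6$ if $r_3=0$. The denominators $5,10,15,20$ contribute at most $11/30$ if $r_5\le1$ and at most $7/15$ if $r_5=2$. If $r_5\ge3$, they contribute at most $13/15$, and at most $4/5$ when $r_3>0$. This proves ii). Adding the bounds of these groups, $1/16$, and $1-1/p$ for the primes $p\ge13$ gives iv).

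For $k\le24$, part v) follows from the table. Now consider a block of denominators $6i+1,\dots,6i+6$ with $i\ge4$. Those not coprime to $6$ contribute less than $1/5$ in total. Each of the other two contributes less than $1$, and at most $4/25$ if it is divisible by $5$. So the block contributes less than $2.2$, and less than $1.36$ if $i\equiv4$ or $0\pmod5$. Summing from $i=4$ gives $s(X_{\le6i})\le2i+1/3$ for all $i\ge4$. The same bounds for single denominators give v) inside each block. ∎

## 3 Reducing the waste by exchanges

In this section $X$ has no item of length $1$, and

$$h=n-1\ge1,\qquad T=n+c\le s(X),\qquad \varepsilon=c/h.$$

Let $K$ be the least integer $k\ge2$ with $s(X_{\le k})>T-h/k$, and put $y=1/K$.

A *move* consists of two disjoint collections of items, an *upper side* $U$ and a *lower side* $W$, with positive *value* $s(U)-s(W)$. We write moves by their denominators. For example, $[3,5\,|\,2]$ has value $\frac13+\frac15-\frac12=\frac1{30}$.

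A *kit* is a possibly empty family of disjoint moves. If their values are $v_1,\dots,v_r$, the *waste* of the kit is
$$\max\{v_1,\dots,v_r,\ y-(v_1+\dots+v_r)\}.$$
The empty kit has waste $y$. A kit consisting of $j$ moves of type $[U|W]$ is denoted by $[U|W]^j$, and we omit the exponent $1$.

**Lemma 3.** *Suppose that $X$ contains disjoint kits numbered $1,\dots,h$. Let $Z$ be the multiset of their items, and assume the following.*

- *(A) The wastes add up to at most $c$.*
- *(B) For $j=1,\dots,n$, the lower sides of kit $j$ and the upper sides of kit $j-1$ have total length at most $1$. Here kits $0$ and $n$ are empty.*
- *(C) $s(X_{\le k})+s(Z_{>k})\le T-h/k$ for $2\le k<K$.*

*Then $X$ contains $n$ disjoint covers.*

*Proof.* Choose numbers $w_1,\dots,w_h$ with sum $c$ such that $w_j$ is at least the waste of kit $j$. Put $w_n=0$. Take $n$ bins with capacities $1+w_j$, so that the total capacity is $T$. Put the lower sides of kit $j$ into bin $j$ and its upper sides into bin $j+1$. By (B), no capacity is exceeded.

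*Phase I.* Place the items outside $Z$ that are longer than $y$ in non-increasing order, each into any bin where it fits. Suppose an item $1/k$ fits nowhere. Then the length already placed exceeds $T-n/k$, and together with this item it exceeds $T-h/k$. That length is at most $s(X_{\le k})+s(Z_{>k})$, contradicting (C).

*Phase II.* Treat the bins $j=1,\dots,h$ in order. Let $V_j$ be the sum of the values in kit $j$. While the load of bin $j$ is below $1-V_j$, add an unplaced item. Such an item exists, since otherwise $s(X)$ would be smaller than the total capacity. It has length at most $y$, so the load stays below $1-V_j+y\le1+w_j$.

Next, while the load is below $1$, perform a new move of kit $j$ by exchanging its two sides between bins $j$ and $j+1$. This raises the load of bin $j$ by at most $w_j$ and lowers that of bin $j+1$. The load of bin $j$ therefore ends in $[1,1+w_j]$.

The items outside the first $h$ bins have total length at least $T-(h+c)=1$, and they form the last cover. ∎

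Condition (B) holds if the upper sides of each kit have total length at most $1/2$. It still holds if kit $h$ is $[3,5|2]$ and all other kits have this property.

By the definition of $K$, the inequality in (C) holds whenever $Z_{>k}$ is empty. To handle other large $k$, sort $X$ by non-increasing length. Let $P(\nu)$ be the longest initial segment of total length at most $T-h/\nu$. If $K\ge\nu$, then $P(\nu)\subseteq X_{\le K}$. Moreover,

$$Z\subseteq P(\nu)\quad\Longrightarrow\quad\text{(C) holds for all }k\ge\nu.\tag{2}$$

Indeed, if $Z_{>k}$ is nonempty, then both $X_{\le k}$ and $Z_{>k}$ lie in $P(\nu)$.

For the next two lemmas assume $y>\varepsilon$, and put
$$V=y-\varepsilon,\qquad\theta=\min\{V,\varepsilon/2\}.$$
The *worth* of a move of value $v\le\varepsilon$ is $\min\{v,\theta\}$.

**Lemma 4.** *From disjoint moves with values at most $\varepsilon$ and total worth at least $hV$, one can form $h$ kits satisfying (A). In each kit, the values other than the smallest one add up to less than $V$. A move of value at least $V$, if used, forms a kit on its own.*

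*Proof.* Take the moves in order of non-increasing value, and close a kit as soon as its values add up to at least $V$. A closed kit has waste at most $\varepsilon$, so we are done if $h$ kits are closed.

Otherwise all moves are used in at most $h$ kits, and we add empty kits as needed. Consider a nonempty kit with values $v_1\ge\dots\ge v_r$ and worth $\omega$. If $r=1$, then $v_1+\omega\le\varepsilon+V=y$. If $r\ge2$, then
$$v_1+\omega\le(v_1+\dots+v_{r-1})+2\theta<V+\varepsilon=y.$$
Since also $\omega\le\sum v_i$, the waste is at most $y-\omega$. The total waste is thus at most $hy-hV=c$. ∎

**Lemma 5.** *Let $X$ be irreducible, let $k_1$ be odd, and let $0<\lambda\le\min\{2y,k_1\theta/2\}$. Suppose $Y\subseteq X$ has denominators in $[k_1,K]$ and its lengths differ pairwise by at most $\varepsilon$. Then $Y$ contains disjoint moves $[k|k']$ with $k'\ge k+2$ and total worth at least*
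$$\lambda\bigl(s(Y)-\alpha\bigr),\qquad\alpha=1+\frac1{k_1+1}.$$

*Proof.* Pair the $i$-th longest item with the $i$-th shortest, and keep the pairs whose denominators differ by at least $2$. The kept pairs of value greater than $\theta$ are the outermost ones. Each has worth $\theta$ and total length at most $2/k_1$, so its worth is at least $\lambda$ times its length.

Remove these pairs and call the rest $Y'$. We may assume that $Y'$ is nonempty. It suffices to show that the kept pairs in $Y'$ have total value at least $2y(s(Y')-\alpha)$.

Let $1/k_0$ be a median item of $Y'$. Every pair straddles this length. Hence each item $1/k$ of a kept pair contributes
$$\Bigl|\frac1k-\frac1{k_0}\Bigr|\ge y\cdot\frac{|k-k_0|}{k}$$
to the total value. All items with $|k-k_0|\ge2$ belong to kept pairs.

i) **Case 1:** $k_0$ is odd. The denominators $k_0\pm1$ occur at most once each. Thus the items with $|k-k_0|\le1$ have total length at most $\alpha$, and the claim follows.

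ii) **Case 2:** $k_0$ is even. Then $k_0\ge k_1+1$, the item $1/k_0$ is unique, and all pairs not containing it are kept. The items with denominators $k_0\pm1$ therefore count with factor $1$, except possibly the partner of $1/k_0$. Their total length, with this partner counted twice, is at most $2$. The total value is thus at least $y(2s(Y')-2/k_0-2)\ge2y(s(Y')-\alpha)$. ∎

## 4 The bound 7/6 for the divisible case

Let $c=1/6$, and let $X$ be irreducible with $s(X)\ge T=h+7/6$ and $h\ge1$. If $K\ge6h$, Lemma 3 applies with empty kits. We therefore assume $K<6h$ throughout this section, and put $t=V/\varepsilon=6h/K-1$.

For $k\le10$, let $R_k=T-h/k-M(k)$. Condition (C) holds for such a $k$ if $s(Z_{>k})\le R_k$.

**Lemma 6.** *We have $K\ge3h$, and hence $0<t\le1$. If $h=1$, then $K=5$. For $h\ge2$, the last four columns of the following table are lower bounds.*

| $h$ | range of $K$ | $s(P(11))$ | $R_k$, $k\le4$ | $R_k$, $k\le6$ | $R_k$, $k\le10$ |
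|---|---|---|---|---|---|
| 2 | 7–11 | | 1.25 | 0.55 | |
| 3 | 11–17 | 3.803 | 2 | 1.35 | 0.41 |
| 4 | 13–23 | 4.726 | 2.66 | 2.15 | 1.30 |
| 5 | 17–29 | 5.653 | 3.16 | 2.95 | 2.19 |
| 6 | 19–35 | 6.568 | 3.66 | 3.66 | 3.07 |
| 7 | 23–41 | 7.486 | 4.16 | 4.16 | 3.96 |
| $\ge8$ | $3h\le K<6h$ | $\frac{10}{11}h+1.126$ | $\frac h2+\frac23$ | $\frac h2+\frac23$ | $\frac h2+\frac23$ |

*Furthermore, $s(P(7))>2.738$ for $h=2$ and $s(P(7))>3.647$ for $h=3$.*

*Proof.* Lemma 2 v) gives $K/3+h/K>h+1/6$. The left side is convex in $K$, and the inequality fails at $K=2$ and at $K=3h-1$. Hence $K\ge3h$. It follows that $s(X_{\le K})>h+5/6$, and Lemma 2 iv) gives the ranges.

If $1/k$ is the first item after $P(\nu)$, then $s(X_{\le k})>T-h/\nu$ and $s(P(\nu))>T-h/\nu-1/k$. For $\nu=11$ and $h=3,4,5,6,7$, Lemma 2 iv) yields $k\ge11,13,17,19,23$, respectively. It yields $k\ge25$ for $h\ge8$. For $\nu=7$ and $h=2,3$, it yields $k\ge7,11$. The bounds on $R_k$ follow by substitution. ∎

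The next three lemmas treat special pairs $(h,K)$ with $h\le6$. One uniform argument then covers all other pairs.

**Lemma 7.** *$X$ contains $n$ disjoint covers if $(h,K)$ is $(1,5)$, is $(2,7)$, or appears in the table below.*

| $h$ | $K$ | shortfall $<$ | items available | kits | total waste $\le$ |
|---|---|---|---|---|---|
| 2 | 8–10 | 0.48 | $r_5,r_7\ge2$ | two $[5\vert7]$ | 0.136 |
| 3 | 11, 12 | 0.44 | $r_7,r_{11}\ge3$ | three $[7\vert11]$ | 0.156 |
| 4 | 13–16 | 0.40 | $r_5\ge2$, $r_7\ge4$, $r_{11}\ge6$ | two $[7,11\vert5]$, two $[11,11\vert7]$ | 0.165 |
| 5 | 17, 18 | 0.39 | $r_{11},r_{17}\ge5$ | five $[11\vert17]$ | 0.161 |
| 6 | 19–22 | 0.36 | $r_{11},r_{13},r_{19}\ge3$, $r_{17}\ge6$ | three $[17,17\vert11]$, three $[13\vert19]$ | 0.166 |

*Proof.* The *shortfall* $M(K)-s(X_{\le K})$ is less than $M(K)-T+h/K$. No group of denominators in Lemma 2 can miss its bound by more than the shortfall.

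For $(1,5)$, the shortfall is less than $1/4$. Thus $X$ contains the cover $\frac12+\frac13+\frac15=\frac{31}{30}$. For $(2,7)$, it is less than $1/5$, so $X$ contains this cover and, disjoint from it, $\frac35+\frac37=\frac{36}{35}$. In both cases the remaining items form one more cover.

In the table, the shortfall forces the listed items to be present. For the first row, note that $r_5\le1$ causes a shortfall of at least $1/2$ when $K\le10$. Conditions (A) and (B) follow directly.

In the five rows, $s(Z)$ is at most $0.69$, $0.71$, $1.52$, $0.75$ and $1.02$. In the first row $s(Z_{>5})=2/7$, and in the next two rows $s(Z_{>7})$ equals $3/11$ and $6/11$. Lemma 6 therefore gives (C) for every $k\le10$ with $Z_{>k}\ne\emptyset$. In the last two rows the kits can be taken from $P(11)$, because
$$M(16)+\tfrac5{17}\le T-\tfrac5{11}\quad(h=5),\qquad M(18)+\tfrac3{19}\le T-\tfrac6{11}\quad(h=6).$$
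Now (2) completes (C), and Lemma 3 applies. ∎

**Lemma 8.** *$X$ contains $n$ disjoint covers if $h\in\{2,3,4\}$ and $K=6h-1$.*

*Proof.* Put $\beta=y/6$. One move with value in $[\beta,5\beta]$, used as kit $h$ together with $h-1$ empty kits, gives total waste at most $(6h-1)\beta=1/6$. The move $[3,5|2]$ has such a value. If it is unavailable, then $g\le107/60$, and we find another one.

For $h=2$, the moves $[7|8]$, $[7|9]$, $[7|11]$, $[8|11]$ and $[9|11]$ are suitable. If $P(7)$ contained none of them, its length would be at most $\frac{107}{60}+\frac{10}{11}<2.7$, contradicting Lemma 6.

For $h=3,4$, any two different denominators from $\{7,8,9\}$, or from $\{11,13,17\}$, give a suitable move. For $h=4$, so does $[19|23]$. Suppose that $P(11)$ contains none of these. Then the denominators $7,8,9,14,21$ contribute at most $6/7$ to it. Consequently,
$$s(P(11))\le\tfrac{107}{60}+\tfrac67+\tfrac1{16}+\tfrac{16}{17}<3.65\qquad(h=3),$$
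$$s(P(11))\le\tfrac{107}{60}+\tfrac67+\tfrac1{16}+\tfrac{16}{17}+\tfrac1{18}+\tfrac1{22}+\tfrac{22}{23}<4.71\qquad(h=4).$$
Both contradict Lemma 6.

In every case (B) holds, and $s(Z_{>k})$ is at most $8/15$ for $k\le4$ and at most $15/56$ for $k\ge5$. So (C) follows from Lemma 6 and (2). ∎

**Lemma 9.** *$X$ contains $n$ disjoint covers if $h=5$ and $19\le K\le22$, or if $h=3$ and $13\le K\le16$.*

*Proof.* Let $h=5$, and count multiplicities within $P(11)$. Each of the kits $[7|9]$, $[11|17]$ and $[13|19]$ has waste at most $1/30$. Let $j_1,j_2,j_3$ be the maximum numbers of disjoint kits of these three types.

The denominators $7,9,14,18,21$ contribute at most $\frac67+\frac1{18}+\frac{j_1}{11}$; here we use $j_1\le2$. The denominators $11,17,22$ contribute at most $\frac{16}{17}+\frac1{22}+\frac{j_2}{11}$. The denominators $13,19$ contribute at most $\frac{18}{19}+\frac{j_3}{11}$. The others contribute at most $\frac{133}{60}+\frac18+\frac1{16}$. If $j_1+j_2+j_3\le4$, the sum is less than $5.62$, contradicting Lemma 6. So five kits exist. They have total length at most $1.27$, and Lemma 3 applies.

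Now let $h=3$, and count multiplicities within $P(7)$. If $K=16$, then $s(X_{\le15})>T-1/4$, so in all cases $P(7)\subseteq X_{\le15}$. Put
$$\sigma=\frac{r_7}7+\frac{r_{14}}{14},\qquad \rho=\sigma+\frac{r_{11}}{11}+\frac{r_{13}}{13}.$$
The denominators $8$ and $9$ contribute at most $25/72$, so $\rho>3.647-g-25/72$. Also, $\sigma\le3/14$ if $r_7\le1$. We bound all wastes using $y\le1/13$.

i) **Case 1:** $[3,5|2]$ is available. We use it as kit $3$, with waste at most $17/390$. For (A) it suffices to add two kits $[5|7]$. It also suffices to add an empty kit and one kit of waste at most $3/65$, since $\frac{17}{390}+\frac1{13}+\frac3{65}=\frac16$. Each of the following kits has waste at most $3/65$:
$$[5|13,13],\quad[5|11,11]^2,\quad[11,11|7],\quad[11|13]^3,\quad[13,13|7]^3.$$

a) **Case 1.1:** $r_5\ge3$. If $r_7\ge2$, take two kits $[5|7]$. Otherwise $\rho>1.08$ gives $r_{11}/11+r_{13}/13>0.86$. Hence $r_{13}\ge2$ or $r_{11}\ge4$, and one of the first two listed kits is available.

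b) **Case 1.2:** $r_5\le2$. Then $g\le113/60$ and $\rho>1.41$. If $r_7\ge1$ and $r_{11}\ge2$, take $[11,11|7]$. If $r_7=0$, then $r_{11},r_{13}\ge3$, and we take $[11|13]^3$. If $r_{11}\le1$, then $\sigma+r_{13}/13>1.31$. This forces $r_7\ge3$ and $r_{13}\ge6$, and we take $[13,13|7]^3$.

The added kits have total length at most $0.9$, so (B) and (C) hold.

ii) **Case 2:** $[3,5|2]$ is unavailable. Then $g\le107/60$. The denominators outside $G$ contribute more than $1.863$, and $\rho>1.515$.

If $r_{11},r_{13}\ge5$, take $[11|13]^2$ twice and $[11|13]$ once, with total waste at most $23/143<1/6$. Otherwise $r_{11}/11+r_{13}/13<1.29$, which forces $r_7\ge2$. If now $r_{11}\ge4$, take $[11,11|7]$ twice and one empty kit, with total waste at most $\frac6{77}+\frac1{13}<\frac16$.

There remains the case $r_{11}\le3$, in which $r_{13}\ge6$. Let $e=r_8+r_9+r_{11}$. Each of the kits $[8|13]$, $[9|13]$, $[7|11]$ and $[13,13|7]^2$ has waste at most $1/18$.

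a) **Case 2.1:** $e\ge3$. Take three kits of the first three types, using the denominators $8$ and $9$ first. Three items $1/7$ are needed only if $r_8=r_9=0$. In that case $\sigma>1.863-\frac3{11}-\frac{12}{13}>0.66$, so they are present.

b) **Case 2.2:** $e\le2$. Since $\frac67+\frac{12}{13}<1.863$, we have $e\ge1$. Moreover,
$$\sigma+\frac{r_{13}}{13}>1.863-\frac18-\frac19>1.62,$$
so $r_7\ge5$ and $r_{13}\ge9$. Take $e$ kits of the first three types and $3-e$ kits $[13,13|7]^2$.

Throughout Case 2, (B) holds and $s(Z)<1.43$. This gives (C) for $k\le4$. For $k=5,6$ it suffices as well, because $s(X_{\le k})\le M(k)-13/30$. The remaining $k$ are covered by (2). ∎

**Lemma 10.** *$X$ contains $n$ disjoint covers if $h=4$ and $17\le K\le22$, if $h\in\{5,6\}$ and $K\ge23$, or if $h\ge7$.*

*Proof.* Let $P=P(11)$, and count multiplicities within $P$. For $h=4$, the denominators $21,22$ contribute less than $0.141$ to $X$. Hence $K>20$ implies $s(X_{\le20})>T-\frac4{21}-0.141>T-\frac4{11}$, and so $P\subseteq X_{\le20}$ in all cases. Similarly, for $h=6$ the denominators $33,34,35$ contribute less than $0.205$, and $P\subseteq X_{\le32}$.

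Put $\lambda=\min\{2y,\theta/\zeta\}$, where $\zeta=2/11$ for $h=4$, $\zeta=1/8$ for $5\le h\le7$, and $\zeta=2/17$ for $h\ge8$. To reach total worth $hV=\lambda\Lambda$, we shall compare with

$$\Lambda=\max\Bigl\{\frac{h-K/6}2,\ h\zeta\max\{1,2t\}\Bigr\}.$$

*Step 1: finding moves.* We split $P$ into parts. Each part $Y$ has an *allowance* $\alpha$ and contains disjoint moves, with values at most $\varepsilon$, of total worth at least $\lambda(s(Y)-\alpha)$.

- For $h\le7$, one part has the denominators $7,8,14$, and also $9$ if $h\le5$. Its allowance is $6/7$. Pair each item $1/8$ or $1/9$ of this part with its own item $1/7$. The worth of such a move is at least $\lambda$ times its shorter item. If there are too few items $1/7$, the whole part is shorter than $6/7$.
- For $5\le h\le11$, one part has the denominators $11,13$, with allowance $12/13$. It contains $\min\{r_{11},r_{13}\}$ moves $[11|13]$, each of worth at least $\lambda/11$.
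- We apply Lemma 5 to *windows* of denominators. For $h=4$, the window consists of the denominators in $[11,20]\setminus(G\cup\{14\})$, with $k_1=11$ and allowance $13/12$. For $h\ge5$, the windows partition the denominators from $17$ upwards, with $k_1=17$ and allowance $19/18$ each.
- The remaining items give no moves. Their allowance is their bound from Lemma 2.

Let $\mu$ be $s(P)$ minus the sum of all allowances. The moves have total worth at least $\lambda\mu$. For $h\le7$, Lemma 6 gives the following bounds.

| $h$ | $K$ | windows | allowances $<$ | $\mu\ge$ | $\Lambda\le$ |
|---|---|---|---|---|---|
| 4 | 17–22 | $[11,20]$ | 4.158 | 0.568 | 0.728 |
| 5 | 23–29 | $[17,29]$ | 5.115 | 0.538 | 0.625 |
| 6 | 23–35 | $[17,32]$ | 5.338 | 1.230 | 1.084 |
| 7 | 23–28 | $[17,28]$ | 5.338 | 2.148 | 1.584 |
| 7 | 29–41 | $[17,28]$, $[29,41]$ | 6.393 | 1.093 | 1.084 |

Thus $\mu\ge\Lambda$ for $h=6,7$. For $h=4,5$ we have $\theta=V<1/30\le\varepsilon$. If $[3,5|2]$ is available, it supplies worth $V$. Since $\mu\ge\frac{h-1}h\Lambda$, the other moves supply $(h-1)V$. If it is unavailable, the allowance for $G$ drops by $13/30$, and then $\mu\ge\Lambda$.

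For $h\ge8$, the lengths between $y$ and $1/17$ are covered by
$$\lceil(1/17-y)/\varepsilon\rceil<6h/17-t$$
windows of width $\varepsilon$. The other allowances add up to less than $4.407+\delta$, where $\delta=0$ for $h\le11$ and $\delta=10/11$ for $h\ge12$. Therefore
$$\mu\ge0.536h-3.281-\delta+t\ge\frac{h(1+t)}8.$$
The second inequality is linear in $t$ and holds at $t=0$ and $t=1$. Finally, $(h-K/6)/2=ht/(2+2t)$, so $\Lambda\le h(1+t)/8$ for $0<t\le1$. Again $\mu\ge\Lambda$.

*Step 2: conditions (A) and (B).* From the moves found in the parts, choose an inclusion-minimal family of worth at least $hV$. If $[3,5|2]$ is used, choose one of worth at least $(h-1)V$ instead, and add that move. Lemma 4 gives kits satisfying (A). The move $[3,5|2]$ forms a kit on its own, which we number last.

Every other move has one upper item $u\le1/7$ and value $v\ge2yu$. The upper sides of its kit thus have total length less than $V/(2y)+1/7\le1/4+1/7$. This proves (B).

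*Step 3: condition (C).* Each move other than $[3,5|2]$ has total length at most $\min\{v/y,\gamma\}$, where $\gamma=15/56$ for $h\le7$ and $\gamma=2/11$ for $h\ge8$. This is at most its worth times $\max\{1/y,\gamma/\theta\}$. By minimality, these moves have total length

$$\kappa\le\max\bigl\{h-K/6,\ h\gamma\max\{1,2t\}\bigr\}+\gamma.$$

The maximum can be multiplied by $(h-1)/h$ if $[3,5|2]$ is used.

We obtain $\kappa\le h/2+2/11$ for $h\ge8$, and $\kappa\le3.44,\ 2.44,\ 1.61$ for $h=7,6,5$. Even after adding $\frac13+\frac15$ for $h=5$, these values do not exceed $R_k$ for any $k\le10$.

Let $h=4$. If $[3,5|2]$ is used, then $\kappa\le1.15$. This suffices, because the items $1/3$ and $1/5$ count in $Z_{>k}$ only for $k\le4$. If it is unavailable, then $\kappa\le1.44$. This is below $R_k$ for $k\le6$, while for $7\le k\le10$ we have $s(X_{\le k})\le M(k)-13/30$.

Hence (C) holds for $k\le10$. It holds for $k\ge11$ by (2), and Lemma 3 completes the proof. ∎

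We can now prove the main result.

**Theorem 11.** *Every skiving stock instance $E$ of the divisible case satisfies*
$$\Delta(E)<\frac76.$$

*Proof.* It suffices to prove (1) for $c=1/6$. By Lemma 1 we may assume that $X$ is irreducible and $h\ge1$. If $K\ge6h$, empty kits suffice. Every remaining pair $(h,K)$ allowed by Lemma 6 is covered by one of Lemmas 7–10. ∎

## 5 The gap for small items and for large instances

The exchange method gives better bounds when the supply contains many short items. The constant below has not been optimized.

**Theorem 12.** *Let $E$ be an instance of the divisible case.*

*i) We have $\Delta(E)<1+100\,l_1/L$.*

*ii) If $E$ has no exact pattern $a\le b$ and $z^*(E)\ge1$, then $\Delta(E)<1+100/z^*(E)$.*

*Proof.* Put $\nu=L/l_1$ in i) and $\nu=z^*(E)$ in ii), and let $c=100/\nu$. By Theorem 11 we may assume $\nu>600$. We prove (1) for $n=z^*(E)+1$.

In i), remove $k$ copies of $1/k$ whenever possible, lowering $n$ by one each time. If $n\le1$, we are done. Otherwise $r_k<k$ for all $k$, and $y\le1/\nu$. Empty kits suffice for $h\le100$, so assume $h>100$.

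In ii), merge items until $X$ is irreducible. No item of length $1$ arises, because it would represent an exact pattern. Here $h=\nu>600$, and again $r_k<k$.

In both cases,
$$s(X_{\le k})+h/4\le T-h/k\qquad(2\le k<\nu).\tag{3}$$
In i) this holds because $X_{\le k}$ is empty, and in ii) it follows from Lemma 2 v). In particular, $K\ge\nu$.

The items of $P(\nu)$ with denominator at least $\nu$ have total length greater than $0.998h$ in i) and greater than $2h/3-2$ in ii). Both bounds exceed $0.61h+21$. Cut these items, in sorted order, into consecutive groups with total length in $[20.01,20.02)$, leaving a shorter remainder. There are at least $0.61h/20.02$ groups.

Call a group *good* if its lengths differ pairwise by at most $\varepsilon=100/(\nu h)$. All lengths lie in $(0,1/\nu]$, so fewer than $h/100$ groups are not good. Hence more than $h/49$ groups are good.

In a good group, take the shortest initial segment of total length at least $5$. Pair its items with equally many items from the end of the group. The unused middle has length greater than $10$, and each denominator contributes less than $1$. Paired denominators therefore differ by at least $10$. A pair with upper item $u$ is thus a move with value between $10yu$ and $\varepsilon$.

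Form kits successively, closing a kit when its upper items reach total length $1/10$. The values in such a kit add up to at least $y$, so its waste is at most $\varepsilon$. Its upper items have total length less than $\frac1{10}+\frac1{600}$, so each good group provides at least $49$ kits.

Choose $h$ of these kits. They satisfy (A) and (B), and $s(Z)<h/4$. Condition (C) follows from (2) and (3), and Lemma 3 applies. ∎

**Corollary 13.** *An instance $E$ of the divisible case satisfies $\Delta(E)<22/21$ if $l_1\le L/2100$. The same holds if $E$ has no exact pattern $a\le b$ and $z^*(E)\ge2100$.*

## 6 Conclusion and outlook

Theorem 11 and the construction in [MS16] place the supremum of the gap in the divisible case in the interval $[22/21,\,7/6]$. The possible excess over $1$ is thus half of that allowed by the previous bound $4/3$. In particular, a divisible instance has the integer round-down property $\Delta(E)<1$ whenever the fractional part of $l^\top b/L$ is at least $1/6$.

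We have not proved that $22/21$ is the supremum. By Lemma 1 and Corollary 13, a larger gap would already occur for an irreducible supply with integer optimum below $2100$. Lemma 3 holds for every $c>0$, so richer families of moves, possibly found by computer, may narrow the remaining interval.

## References

[IMO14] 55th International Mathematical Olympiad, Cape Town, 2014, Problem 5.

[KK82] N. Karmarkar, R. M. Karp. The differencing method of set partitioning. Technical Report UCB/CSD 82/113, University of California, Berkeley, 1982.

[Kor26] S. Korsky. Approximating 1 by sums of unit fractions. arXiv:2607.04157, 2026.

[Mar22] J. Martinovic. A note on the integrality gap of cutting and skiving stock instances: Why 4/3 is an upper bound for the divisible case? *4OR* 20 (2022), 85–104.

[MS16] J. Martinovic, G. Scheithauer. Integer rounding and modified integer rounding for the skiving stock problem. *Discrete Optimization* 21 (2016), 118–130. Statement numbers refer to Preprint MATH-NM-02-2015, Technische Universität Dresden.

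[MS17] J. Martinovic, G. Scheithauer. An upper bound of Δ(E) < 3/2 for skiving stock instances of the divisible case. *Discrete Applied Mathematics* 229 (2017), 161–167.

[MS18] J. Martinovic, G. Scheithauer. Combinatorial investigations on the maximum gap for skiving stock instances of the divisible case. *Annals of Operations Research* 271 (2018), 811–829.

[Zak03] E. J. Zak. The skiving stock problem as a counterpart of the cutting stock problem. *International Transactions in Operational Research* 10 (2003), 637–650.
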